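# Thermodynamic length of feedback protocols that pay for their information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback can lower the work needed to drive a small system, but its measurements have a thermodynamic price. We ask when it beats open-loop driving after that price is paid. We consider protocols that equilibrate between $N$ quenches within a restricted family of Hamiltonians, with freely designed measurements charged at their mutual information. For every family that is compact in the uniform norm of energy differences, we prove that the minimum dissipation is $\ell^2/(2N)+o(1/N)$ in units of $k_{\rm B}T$. The directed *feedback length* $\ell$ is determined by a nonlocal eikonal equation, and is finite even when only two landscapes are available. For regular smooth families in this class, an explicit convexity inequality decides whether $\ell$ is shorter than the thermodynamic length. The same methods show that feedback never helps to translate a harmonic trap, but helps at large $N$ for every confining anharmonic polynomial trap moved far enough. For a harmonic trap whose stiffness stays between its endpoint values, feedback lowers the $1/N$ cost exactly for compression by more than a factor $e$. In one dimension the ratio to the open-loop cost tends to $4/\pi^2$ at strong compression. On finite state spaces we also obtain the asymptotic cost for finite families with noisy detectors, and for continuous-time relaxation with detailed balance.

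## I. Introduction

A system driven through $N$ equilibrated steps without feedback dissipates at best $k_{\rm B}T\mathcal L^2/(2N)$ to leading order, where $\mathcal L$ is the thermodynamic length between the endpoints [1,2]. This law and its continuous-time counterpart [3] turn protocol design into geometry, and they continue to guide work on discrete and constrained control [4–6].

For closed-loop protocols, the generalized second law states that dissipated work plus acquired information is non-negative [7,8]. Equality requires feedback-reversible operation [9]. Neither statement says how small the sum can be when the endpoints, the deadline and the available Hamiltonians are prescribed.

Mottes and Brenner recently reduced stepwise feedback to a Bellman recursion and solved it for a translated harmonic trap [10]. Panizon treated the same trap with finite relaxation and costly measurements [11]. In the solution of Ref. [10], the total cost including the measurement record is never below the open-loop cost, so a controller that pays for its observations does best by making none. Molecular machines, on the other hand, commonly gate their transitions on their internal state. This raises two questions. Is the harmonic trap representative? If it is not, what replaces thermodynamic length?

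We answer both by optimizing the measurement together with the quench. For compact families with bounded energy differences, the many-cycle limit of the recursion exists and defines a new length (Theorem 1). Ordinary thermodynamic length compares neighboring equilibrium states. The feedback length compares each state with all mixtures of available states, because a rare measurement outcome can justify a large quench.

We then give a criterion for a strict gain over thermodynamic length (Theorem 2) and evaluate it for anharmonic transport and stiffness control. Finally, on finite state spaces, we treat noisy detectors for finite families (Theorem 3) and remove the assumption of complete relaxation (Theorem 4). Section V compares these results with related work. Proofs are in the Supplementary Information.

## II. Accounted dissipation and Bellman recursion

We set $k_{\rm B}T=1$ and label each available Hamiltonian $H_p$ by its equilibrium density $p$. These densities form a family $K$, which contains the target $p_*$. We write $\langle\cdot\rangle_p$ for averages and $D$ for relative entropy, and put $\|b\|_p^2=\langle b^2\rangle_p$.

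Cycle $n$ starts in equilibrium at $p_n\in K$. The controller chooses a measurement channel with finitely many outcomes, records the outcome $o_n$, and quenches to $p_{n+1}\in K$. The channel may be uninformative, and all choices may depend on earlier records. Every realization must end at $p_N=p_*$.

As in Ref. [10], each record is charged at the minimum cost of creating and resetting it, which is its mutual information with the microstate [8]. The accounted dissipation is

$$
\Sigma=\langle W\rangle-\Delta F+\sum_{n}I(x_n;o_n\mid o_0,\dots,o_{n-1}). \tag{1}
$$

Let $\Sigma_N(p)$ be its infimum over $N$-cycle protocols that start at $p$. If $\rho_n$ is the posterior after the $n$th measurement, then

$$
\Sigma=\mathbb E\sum_{n=0}^{N-1}D(\rho_n\|p_{n+1}). \tag{2}
$$

The single-cycle form of this identity is known [12].

A *mixture* $w$ is a finitely supported probability distribution on $K$. We write $\bar w=\sum_qw(q)\,q$ and $w[v]=\sum_qw(q)v(q)$. Optimizing over the channel gives

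$$
\Sigma_r(p)=\inf_w\Big\langle-\ln\sum_qw(q)\,e^{-\Sigma_{r-1}(q)}\,\frac qp\Big\rangle_p, \tag{3}
$$

with $\Sigma_0=0$ at $p_*$ and $+\infty$ elsewhere (Supplementary Section S1). This elimination of the channel is familiar from rate–distortion theory and rational inattention [13,14].

If $K$ is closed under mixing, joint convexity of $D$ shows that the open-loop protocol $\mathbb Ep_n$ costs no more than Eq. (2). Any benefit of feedback in this model therefore comes from restricted control.

## III. Feedback length

### A. Many-cycle limit of the recursion

The useful measurements are rare *clicks*. At $p$, let the detector announce $q$ with probability $\epsilon\,w(q)q(x)/p(x)$. The posterior after this click is exactly $q$, so the quench to $q$ contributes nothing to Eq. (2), however large it is. Silence perturbs the belief only slightly, and costs $\tfrac12\epsilon^2\|\bar w/p-1\|_p^2$ to leading order. Progress is first order in $\epsilon$, while dissipation is second order.

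For $v:K\to[0,\infty)$, define the slope $|\partial v|(p)$ as the least $c\ge0$ such that

$$
v(p)-w[v]\le c\,\|\bar w/p-1\|_p\qquad\text{for all mixtures }w, \tag{4}
$$

and as $+\infty$ if there is no such $c$. Call $v$ a *subsolution* if $v(p_*)=0$ and $|\partial v|\le\sqrt{2v}$ on $K$.

Call $K$ *compact* if the functions $\ln(p/p_*)$ are bounded and form a compact set in the supremum norm. The state space is arbitrary, and $K$ need not be smooth or connected.

**Theorem 1.** *Let $K$ be compact. Then $u(p)=\lim_{N\to\infty}N\Sigma_N(p)$ exists for every $p\in K$, and $u$ is the largest subsolution. It is also the only solution of*

$$
\boxed{\;|\partial u|=\sqrt{2u}\;} \tag{5}
$$

*that vanishes at $p_*$ and is finite and positive elsewhere. With $\ell=\sqrt{2u}$,*

$$
\Sigma_N(p)=\frac{\ell(p)^2}{2N}+o(1/N),\qquad 2\arccos\!\int\!\sqrt{p\,p_*}\;\le\;\ell(p)\;\le\;2\|p_*/p-1\|_p. \tag{6}
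$$

The lower bound in Eq. (6) is the Fisher–Rao distance, which is the thermodynamic length under unrestricted control. The upper bound depends only on the endpoints, so it holds however long the paths inside $K$ may be. Concatenating protocols shows that $\ell$ obeys the triangle inequality. It is generally not symmetric in the endpoints.

For $K=\{p,p_*\}$ the upper bound is an equality. Open-loop switching then costs $D(p\|p_*)$ for every $N$, whereas

$$
\Sigma_N\sim\frac2N\int\frac{(p_*-p)^2}{p}. \tag{7}
$$

An asymptotically optimal rule is to switch with probability $(2/r)\,p_*(x)/p(x)$ when $r$ cycles remain, and to force the switch a fixed number of cycles before the deadline. Gating thus makes a finite jump asymptotically reversible, with the information cost included.

### B. When feedback beats thermodynamic length

Suppose now that $K$ is a smooth family. Let $\mathcal L(p)$ be the Fisher distance to the target within $K$, and assume that it is bounded. We call $K$ *regular* if each $p\ne p_*$ has a unit-speed minimizing path $\gamma$ to the target such that:

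1. $D(\gamma_t\|\gamma_{t+h})=h^2/2+o(h^2)$, uniformly in $t$.
2. $(\gamma_h/p-1)/h$ converges in $L^2(p)$, as $h\downarrow0$, to a score $s_p$ of unit norm.
3. The moments $\langle|s_p|^3\rangle_q$ are bounded over $p,q\in K$.

These conditions allow unbounded energy differences. The decisive inequality is

$$
\boxed{\;\mathcal L(q)^2\ge\mathcal L(p)^2-2\mathcal L(p)\,\langle s_p\rangle_q.\;} \tag{8}
$$

**Theorem 2.** *Let $K$ be regular.*

*(i) If Eq. (8) holds for all $p\neq p_*$ and all $q$, then $N\Sigma_N\to\mathcal L^2/2$ from every initial state.*

*(ii) If it fails for a pair with $q/p\in L^2(p)$, then $\limsup N\Sigma_N<\mathcal L^2/2$ at $p$, and at every state whose path $\gamma$ passes through $p$.*

For compact regular families the integrability condition is automatic, so $\ell=\mathcal L$ on $K$ if and only if Eq. (8) always holds. The right side of Eq. (8) is linear in $q$. The criterion asks whether $\mathcal L^2$ lies above its tangent planes when distributions are combined by mixing.

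### C. Translated traps

Let $H_\lambda(x)=V(x-\lambda)$, where $V$ is a confining polynomial. The center ranges over $[0,L]$ and must move from $0$ to $L$. Define

$$
J=\langle V'^2\rangle_0,\qquad \phi(a)=\langle V'(x+a)\rangle_0/J.
$$

Let $z$ be the remaining distance and $a$ the displacement from $p$ to $q$. Equation (8) becomes

$$
a^2\ge2z\,[a-\phi(a)],\qquad 0<z\le L,\quad z-L\le a\le z. \tag{9}
$$

For a harmonic trap $\phi(a)=a$, and feedback gains nothing. In fact $\Sigma_N=kL^2/(2N)$ for every $N$.

Every other confining polynomial has $\phi(a)<a$ for large negative $a$. Equation (9) then fails once $L$ is large enough, and feedback strictly lowers the $1/N$ cost. The benchmark of Ref. [10] is therefore the only exception among polynomial traps. For $V=kx^2/2+k_4x^4/4$ with $k_4>0$, the gain occurs exactly when

$$
L^2>2J/k_4. \tag{10}
$$

### D. Stiffness control

Let $H_k(x)=k|x|^2/2$ in $d$ dimensions, with $k$ confined between its initial value $k_0$ and its target $k_*$. Put $\alpha=d/2$ and $\Lambda=\ln(k_*/k_0)$, so that $\mathcal L^2=\alpha\Lambda^2$.

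**Corollary.** *Feedback strictly lowers the $1/N$ cost if and only if $k_*/k_0>e$. As $\Lambda\to+\infty$, both the lower and the upper limit in $N$ of $2N\Sigma_N/\mathcal L^2$ tend to*

$$
\frac1{\alpha\,\psi'(\alpha)}, \tag{11}
$$

*where $\psi'$ is the trigamma function. This ratio is $4/\pi^2$ for $d=1$ and $6/\pi^2$ for $d=2$.*

At strong compression in one dimension, feedback removes about 59% of the dissipation of the best open-loop protocol. The reverse transformation gains nothing at order $1/N$.

## IV. Partial observation and incomplete relaxation

### A. Noisy detectors on a finite family

Let the state space and $K$ be finite, with all $p\in K$ strictly positive. At $p$, a given detector produces a finite-valued signal $y$ with law $\Gamma_p(y\mid x)$. The record may be any randomized function of $y$. Only the record is charged in Eq. (1).

The attainable posteriors form the convex hull $C_p$ of the distributions $p(\cdot\mid y)$. Define

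$$
\rho_{pq}=\operatorname*{argmin}_{\rho\in C_p}D(\rho\|q),\qquad c(p,q)=D(\rho_{pq}\|q). \tag{12}
$$

Let $\Sigma_\infty(p)$ be the cost of a shortest path from $p$ to $p_*$ with edge weights $c$. Call the edge $p\to q$ *tight* if $\Sigma_\infty(p)=c(p,q)+\Sigma_\infty(q)$.

**Theorem 3.** *In this setting,*

$$
\Sigma_N(p)=\Sigma_\infty(p)+\frac{u(p)}N+o(1/N). \tag{13}
$$

*Here $u$ is the largest function $K\to[0,\infty)$ with $u(p_*)=0$ such that*

$$
u(p)-w[u]\le\sqrt{2u(p)}\;\Big\|\sum_qw(q)\frac{\rho_{pq}}p-1\Big\|_p \tag{14}
$$

*for every $p$ and every mixture $w$ over tight edges leaving $p$.*

Without feedback the edge weight is $D(p\|q)$. A detector strictly lowers it exactly when $\mathbb E[H_q-H_p\mid y]$ depends on $y$. The total dissipation tends to zero exactly when the target can be reached through switches with $q\in C_p$.

For example, consider a two-state system read with symmetric error probability $0<\varepsilon<1/2$. A switch has zero weight precisely when it changes the energy gap by at most $\ln[(1-\varepsilon)/\varepsilon]$.

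### B. Continuous-time relaxation

Let the state space be finite, and let $K$ be a compact set of strictly positive distributions. Under $H_p$ the system evolves with an irreducible Markov generator $\mathsf G_p$, which obeys detailed balance and depends continuously on $p$.

During a time $\tau$ the controller may intervene at any finite set of times, with freely chosen channels as in Sec. II. The final Hamiltonian is prescribed. Let $\Sigma_\tau(p)$ be the infimum of Eq. (1), starting from equilibrium at $p$.

**Theorem 4.** *In this setting $\lim_{\tau\to\infty}\tau\Sigma_\tau$ exists. It is the largest subsolution when the norm in Eq. (4) is replaced by*

$$
\|b\|_p^2=2\int_0^\infty\langle b(x_t)\,b(x_0)\rangle_p\,dt. \tag{15}
$$

When $b$ is the score of a control parameter, Eq. (15) is twice the Sivak–Crooks friction [3]. Theorem 4 is the closed-loop counterpart of that geometry.

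## V. Discussion

Thermodynamic length is a limit on open-loop driving, and a controller that pays the Landauer price can go below it. For compact families the limit that applies to all protocols is the feedback length. It also supplies a design rule. With an extra overhead $c$ per cycle, Theorem 1 gives $N^*\sim\ell/\sqrt{2c}$ and a total cost $\sim\ell\sqrt{2c}$ as $c\to0$.

Earlier work shows that information can be valuable under restricted control. Hartle *et al.* found that, for one quench from a limited repertoire acting on a nonequilibrium state, the benefit of a measurement can exceed its information cost [12]. Horowitz, Sagawa and Parrondo compared the entropy production of information motors and chemical motors [15]. Granger *et al.* confined a particle reversibly by matching the trap to the posterior, with a final center that depends on the measurements [16]. Our clicks use the same posterior-matching principle [9]. Kolchinsky and Wolpert bounded the information that constrained protocols can use [17]. The present results add the exact asymptotic optimum between prescribed equilibrium endpoints, with a lower bound valid for all adaptive measurements. The open-loop shortest-path problem behind Theorem 3 was pointed out in Ref. [5].

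Two mathematical precedents also deserve mention. Rare, decisive signals are optimal in Zhong's theory of dynamic information acquisition [18]. The passage from the Fisher metric to Eq. (4) parallels the passage from the Cramér–Rao bound to the Barankin bound [19], here with non-negative weights.

The results have definite limits. Information is priced at its thermodynamic minimum, and a device that pays more can lose the advantage. Explicit models of the controller can also lead to a different accounting [20]. For unbounded energy differences we prove Theorem 2 and the stated examples, but not the existence of $\lim N\Sigma_N$ in general. The combination of a fixed noisy detector with a continuous family remains open.

---

# SUPPLEMENTARY INFORMATION

We show that the upper limit of $N\Sigma_N$ is a subsolution, and that every subsolution lies below the lower limit. This strategy, and the Perron and comparison arguments of Section S4, are modeled on viscosity-solution methods [21]. No theorem from that theory is needed. Constants $C$ may change from line to line.

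## S1. Dissipation identity and Bellman recursion

For a posterior $\rho$ and a quench $p\to q$,

$$
\langle H_q-H_p\rangle_\rho+D(\rho\|p)=D(\rho\|q)+F_q-F_p.
$$

The average of $D(\rho\|p)$ over outcomes is the mutual information. The free energies telescope, which gives Eq. (2).

Let the channel $\pi(o\mid x)$ have outcome probabilities $P(o)$, and let outcome $o$ trigger the quench to $q_o$. With optimal continuation, the cost is

$$
\int p(x)\sum_o\pi(o\mid x)\ln\frac{p(x)\,\pi(o\mid x)}{P(o)\,e^{-\Sigma_{r-1}(q_o)}\,q_o(x)}.
$$

Replacing $P$ by another probability vector $w$ adds $D(P\|w)\ge0$. We may therefore minimize over $\pi$ and $w$ independently. At fixed $w$ the minimizer is $\pi(o\mid x)\propto w_o\,e^{-\Sigma_{r-1}(q_o)}q_o(x)$, which gives Eq. (3).

Waiting is free. Hence $\Sigma_N(p)$ is nonincreasing in $N$, and is at most $D(p\|p_*)$ for $N\ge1$.

## S2. Upper bounds from rare clicks

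The next lemma covers both discrete time ($\tau=N$, $m=1$) and continuous time ($m=\sqrt\tau$).

**Lemma 1.** *Let $S_\tau:K\to[0,\infty)$ be nonincreasing in $\tau\ge1$, and put $\bar u=\limsup\tau S_\tau$. Fix $p$, a number $\chi\ge0$, and a mixture $w$ with $w[\bar u]<\infty$. Suppose that for each $\nu>0$, as $\tau\to\infty$,*

$$
S_\tau(p)\le(1-\epsilon)S_{\tau-m}(p)+\epsilon\,w[S_{\tau-m}]+\frac{\nu^2m}{2\tau^2}\big(\chi^2+o(1)\big), \tag{S1}
$$

*where $\epsilon=(\nu+o(1))\,m/\tau$. Then $\bar u(p)<\infty$ and*

$$
\bar u(p)-w[\bar u]\le\chi\sqrt{2\bar u(p)}. \tag{S2}
$$

**Proof.** Put $a_\tau=\tau S_\tau(p)$. For $\nu=3$ and large $\tau$, Eq. (S1) gives

$$
a_\tau\le(1-m/\tau)\,a_{\tau-m}+Cm/\tau\le\max(a_{\tau-m},C).
$$

Thus $a_\tau$ is bounded.

Let $a=\bar u(p)$ and $A=a-w[\bar u]$, and suppose that $A>\chi\sqrt{2a}$. Then there are $\nu,\delta>0$ with

$$
\nu(A-\delta)-\nu^2\chi^2/2>a+4\delta.
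$$

Take a large $\tau$ with $a_\tau>a-\delta$. Equation (S1) and $S_{\tau-m}\ge S_\tau$ give

$$
S_{\tau-m}(p)-S_\tau(p)\ge(a+3\delta)\,m/\tau^2.
$$

Since $a_\tau\le a+\delta$ for large $\tau$, it follows that $a_{\tau-m}\ge a_\tau+\delta m/\tau$.

In particular $a_{\tau-m}>a-\delta$, so the step can be repeated down to a fixed threshold. The increments $m/\tau$ sum to at least a constant times the logarithm of the starting time. That time can be arbitrarily large, which contradicts boundedness. ∎

**Bounded likelihood ratios.** Put $b=\bar w/p-1$ and $\epsilon=\nu/N$, and use the click measurement of Sec. III A. The click $q$ has probability $\epsilon w(q)$ and posterior $q$. Silence has posterior $p\,[1-\epsilon b/(1-\epsilon)]$, and keeping $H_p$ then costs $\epsilon^2\|b\|_p^2/2+O(\epsilon^3)$. This proves Eq. (S1) for $S=\Sigma$, with $\chi=\|b\|_p$.

**Square-integrable likelihood ratios.** The same conclusion holds if $b\in L^2(p)$ and $\Sigma_N\to0$ pointwise. Insert $(1-\epsilon)\delta_p+\epsilon w$ into Eq. (3) to obtain

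$$
\Sigma_N(p)\le\Sigma_{N-1}(p)-\langle\ln(1+\epsilon h)\rangle_p,\qquad h=\sum_qw(q)\,e^{\Sigma_{N-1}(p)-\Sigma_{N-1}(q)}\frac qp-1.
$$

Here $h\ge-1$, $\langle h\rangle_p\ge\Sigma_{N-1}(p)-w[\Sigma_{N-1}]$, and $h\to b$ in $L^2(p)$. The bound $\ln(1+z)\ge z-z^2/[2(1-\epsilon)]$ for $z\ge-\epsilon$ gives Eq. (S1).

## S3. Lower bounds from supporting observables

Let $\sigma_p(\varphi)$ be the standard deviation of $\varphi$ under $p$. It is dual to the norm $\|\cdot\|_p$ on mean-zero functions. We say that $\varphi$ *supports* $v$ at $p$ if

$$
\langle\varphi\rangle_q-\langle\varphi\rangle_p\le v(q)-v(p)\qquad\text{for all }q\in K.
$$

### A. Duality

**Lemma 2.** *Fix $p$, $c\ge0$ and $Q\subseteq K$. For $q\in Q$, let $b_q\in L^2(p)$ have mean zero. The following are equivalent.*

*(a) For all mixtures on $Q$, $v(p)-w[v]\le c\,\|\sum_qw(q)b_q\|_p$.*

*(b) Some $\varphi$ with $\sigma_p(\varphi)\le c$ satisfies $\langle\varphi b_q\rangle_p\le v(q)-v(p)$ for all $q\in Q$.*

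**Proof.** Cauchy–Schwarz shows that (b) implies (a). Conversely, the mean-zero $\varphi$ with $\sigma_p(\varphi)\le c$ form a weakly compact convex set. On each finite subset of $Q$, the minimax theorem gives

$$
\min_\varphi\max_w\Big(\sum_qw(q)\langle\varphi b_q\rangle_p+v(p)-w[v]\Big)=\max_w\Big(v(p)-w[v]-c\,\Big\|\sum_qw(q)b_q\Big\|_p\Big)\le0.
$$

The constraints in (b) are weakly closed, so the finite intersection property completes the proof. ∎

For compact $K$, take $b_q=q/p-1$. Then $|\partial v|(p)$ is the least $\sigma_p(\varphi)$ among observables that support $v$ at $p$.

### B. A bound on every protocol

**Lemma 3.** *Let $v\ge0$ be bounded, with $v(p_*)=0$. Suppose that at each $p$ it has a supporting observable $\varphi_p$ with*

$$
\langle\varphi_p\rangle_p=0,\qquad\sigma_p(\varphi_p)^2\le2v(p),\qquad\langle|\varphi_p|^3\rangle_q\le M\quad\text{for all }p,q.
$$

*Then $\liminf N\Sigma_N\ge v$.*

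**Proof.** For $t\ge1$ put $g=1+\max(\varphi_p/t,-\tfrac12)$. For all real $z$,

$$
\max(z,-\tfrac12)\le z+4|z|^3,\qquad\ln\big[1+\max(z,-\tfrac12)\big]\ge z-\tfrac12z^2-|z|^3.
$$

Hence

$$
\ln\langle g\rangle_q\le\frac{v(q)-v(p)}t+\frac{4M}{t^3},\qquad\langle\ln g\rangle_p\ge-\frac{v(p)}{t^2}-\frac M{t^3}.
$$

The Gibbs variational inequality $D(\rho\|q)\ge\langle\ln g\rangle_\rho-\ln\langle g\rangle_q$ now gives

$$
D(\rho\|q)+\frac{v(q)}t\ge\frac{v(p)}t+\langle\ln g\rangle_\rho-\frac{4M}{t^3}. \tag{S3}
$$

Average over the outcomes of any measurement. Posteriors average to $p$, and $t^{-1}-t^{-2}\ge(t+1)^{-1}-t^{-3}$. Therefore

$$
\mathbb E\Big[D(\rho\|q)+\frac{v(q)}t\Big]\ge\frac{v(p)}{t+1}-\frac C{t^3}.
$$

Use this with $t=t_0+r-1$ when $r$ cycles remain, and sum. Since $v(p_*)=0$,

$$
\Sigma_N(p)\ge\frac{v(p)}{N+t_0}-\frac C{t_0^2}.
$$

Taking $t_0=N^{2/3}$ proves the claim. ∎

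### C. Approximation by finitely many bounded observables

Lemma 2 supplies only square-integrable observables, so one more step is needed. For compact $K$, the seminorms $\sigma_p$ have two properties:

- **(N1)** They are uniformly equivalent to the standard deviation under $p_*$.
- **(N2)** $\sigma_q\le(1+o(1))\,\sigma_p$, uniformly as $\|\ln(q/p)\|_\infty\to0$.

The next proof uses only these properties and Lemma 2.

**Lemma 4.** *On a compact family, every subsolution is a uniform limit of functions*

$$
\tilde v(\rho)=\Phi\big(\max_{i\le n}\langle\beta_i\rangle_\rho\big),\qquad\tilde v(p_*)=0,
$$

*where the $\beta_i$ are bounded and $\Phi\ge0$ is convex, nondecreasing and $C^1$. Moreover, whenever $i$ attains the maximum at $p\in K$, the observable $\varphi=\Phi'(\langle\beta_i\rangle_p)\,\beta_i$ supports $\tilde v$ at $p$ and satisfies $\sigma_p(\varphi)\le\sqrt{2\tilde v(p)}$.*

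**Proof.** Write $|q-p|^2=\int(q-p)^2/p_*$. Taking $w=\delta_{p_*}$ shows that a subsolution $v$ is bounded. Let $\varphi_p$ be its supporting observables from Lemma 2. By (N1) their standard deviations under $p_*$ are uniformly bounded. Hence $v$ is Lipschitz for $|\cdot|$.

*Strong convexity.* For $0<\eta<1$ define

$$
v_1(q)=v(q)+\eta|q-p_*|^2,\qquad\xi_p=\varphi_p+2\eta\,p/p_*+\text{const},
$$

with the constant chosen so that $\langle\xi_p\rangle_p=v_1(p)$. Then

$$
v_1(q)-\langle\xi_p\rangle_q\ge\eta|q-p|^2,\qquad\sigma_p(\xi_p)\le\sqrt{2v_1(p)}+C_0\eta, \tag{S4}
$$

where $C_0$ does not depend on $p$ or $\eta$.

*Finite approximation.* Choose an $\varepsilon$-net $p_1,\dots,p_n$ of $K$ for $|\cdot|$. Choose bounded $\beta_i$ within $\varepsilon$ of $\xi_{p_i}$ in $L^2(p_*)$, and put $v_2(q)=\max_i\langle\beta_i\rangle_q$. Equation (S4) bounds $v_2$ from above, and the nearest net point bounds it from below. Thus $|v_2-v_1|\le C\varepsilon$ on $K$.

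If $i$ attains the maximum at $p$, Eq. (S4) gives $\eta|p-p_i|^2\le C\varepsilon$. On the compact set $K$, closeness in $|\cdot|$ implies closeness of log-densities in the supremum norm, uniformly. Put $\kappa=(C_0+1)\eta$. By (N2), for all sufficiently small $\varepsilon\le\eta$,

$$
\sigma_p(\beta_i)\le\sqrt{2v_2(p)_+}+\kappa,\qquad v_2(p_*)\le\kappa/2.
$$

*Removing the error.* Take

$$
\Phi(y)=\frac{(\sqrt{2y_+}-\sqrt\kappa)_+^2}{2(1+\sqrt\kappa)^2},\qquad\tilde v=\Phi(v_2).
$$

Then $\tilde v(p_*)=0$, and convexity and monotonicity of $\Phi$ give the support property. Let $l=\sqrt{2v_2(p)_+}$. If $l\le\sqrt\kappa$, then $\Phi'=0$. Otherwise

$$
\Phi'\sigma_p(\beta_i)\le\frac{(l-\sqrt\kappa)(1+\kappa/l)}{(1+\sqrt\kappa)^2}\le\frac{l-\sqrt\kappa}{1+\sqrt\kappa}=\sqrt{2\tilde v(p)}.
$$

Finally, $\tilde v\to v$ uniformly as $\eta\to0$. ∎

## S4. Feedback length: proof of Theorem 1

**Existence.** Let $\bar u=\limsup N\Sigma_N$. Section S2 with $w=\delta_{p_*}$ shows that $\bar u$ is finite. With general $w$ it shows that $\bar u$ is a subsolution. Lemmas 3 and 4 give $\liminf N\Sigma_N\ge v$ for every subsolution $v$. Taking $v=\bar u$ proves that the limit $u$ exists, and $u$ is then the largest subsolution.

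**Bounds.** Taking $w=\delta_{p_*}$ gives the upper bound in Eq. (6).

For the lower bound, write $\cos\theta(p)=\int\sqrt{pp_*}$. This integral is concave in $p$, with gradient $\tfrac12\sqrt{p_*/p}$. The function $c\mapsto2\arccos^2c$ is convex and decreasing on $[0,1]$, with derivative $-4\theta/\sin\theta$. Hence $v=2\theta^2$ is supported at $p\ne p_*$ by

$$
-\frac{2\theta}{\sin\theta}\sqrt{p_*/p}.
$$

Its standard deviation is $2\theta=\sqrt{2v}$. Thus $v$ is a subsolution and $\ell\ge2\theta$. In particular, $u>0$ away from the target.

**Equality in Eq. (5).** Suppose $|\partial u|(p)<\sqrt{2u(p)}$. Lemma 2 provides $\varphi$ and $\eta>0$ with

$$
\langle\varphi\rangle_q\le u(q)\ \text{ on }K,\qquad\langle\varphi\rangle_p=u(p)>\tfrac12\sigma_p(\varphi)^2+2\eta.
$$

Choose a bounded $\beta$ with $|\sigma_q(\beta)^2-\sigma_q(\varphi)^2|\le\eta$ on $K$. For small $t>0$ put

$$
B(q)=(1+t)\langle\varphi\rangle_q-t\big[\tfrac12\sigma_q(\beta)^2+\eta\big].
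$$

Then $B(p)>u(p)$ and $B(p_*)<0$.

Consider any $q$ with $B(q)>u(q)$. Then $B(q)>\langle\varphi\rangle_q$, which implies

$$
2B(q)>2\langle\varphi\rangle_q>\sigma_q(\beta)^2+2\eta\ge\sigma_q(\varphi)^2+\eta.
$$

Because $\sigma_{q'}(\beta)^2\le\langle(\beta-\langle\beta\rangle_q)^2\rangle_{q'}$ for every $q'$, the observable

$$
(1+t)\varphi-\tfrac t2(\beta-\langle\beta\rangle_q)^2
$$

supports $B$ at $q$. Its variance is at most $\sigma_q(\varphi)^2+Ct$, with $C$ independent of $q$.

For $Ct\le\eta$, the function $\max(u,B)$ is therefore a subsolution: use this observable where $B>u$, and a supporting observable of $u$ elsewhere. This contradicts the maximality of $u$.

**Uniqueness.** Let $\hat u$ be another solution as in the theorem. It is a subsolution, so it is continuous and $\hat u\le u$.

For $c>0$ put $v=\tfrac12(\ell-c)_+^2$. Multiplying the supporting observables of $u$ by $(1-c/\ell)_+$ shows that $v$ is a subsolution. It vanishes near $p_*$. Unless $v\equiv0$, the ratio $v/\hat u$ therefore attains a positive maximum $\vartheta$ at some $p\ne p_*$.

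We have $v\le\vartheta\hat u$ on $K$, with equality at $p$. Equation (4) then gives

$$
\vartheta\sqrt{2\hat u(p)}=\vartheta\,|\partial\hat u|(p)\le|\partial v|(p)\le\sqrt{2\vartheta\hat u(p)}.
$$

Thus $\vartheta\le1$. Letting $c\to0$ gives $u\le\hat u$. ∎

**Two landscapes.** For $K=\{p,p_*\}$, put $\chi=\|p_*/p-1\|_p$. The subsolution condition reduces to $v(p)\le2\chi^2$, which proves Eq. (7). The cost $a_r$ of the stated switching rule obeys

$$
a_r=(1-2/r)\,a_{r-1}+2\chi^2/r^2+O(r^{-3}).
$$

Multiplying by $r(r-1)$ and summing gives $a_N=2\chi^2/N+O(N^{-2}\ln N)$.

## S5. Comparison with thermodynamic length

### A. Proof of Theorem 2

Equally spaced open-loop steps give $\bar u\le\mathcal L^2/2$.

If Eq. (8) always holds, then $-\mathcal L(p)s_p$ supports $\mathcal L^2/2$ at $p$ and has variance $\mathcal L(p)^2$. At $p_*$ we use the zero observable. Lemma 3 proves (i).

For (ii), suppose that $\bar u(p)=\mathcal L(p)^2/2$. Apply Eq. (S2) to

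$$
w=(1-th)\,\delta_{\gamma_h}+th\,\delta_q,\qquad t>0.
$$

Use $\bar u\le\mathcal L^2/2$ and $\mathcal L(\gamma_h)=\mathcal L(p)-h$. Dividing by $h$ and letting $h\downarrow0$ gives

$$
\mathcal L(p)+\tfrac t2\big[\mathcal L(p)^2-\mathcal L(q)^2\big]\le\mathcal L(p)\,\|s_p+t(q/p-1)\|_p.
$$

The norm equals $1+t\langle s_p\rangle_q+O(t^2)$. Letting $t\downarrow0$ gives Eq. (8). A violation of Eq. (8) therefore forces $\bar u(p)<\mathcal L(p)^2/2$.

If the path from $p_0$ passes through $p$, drive open-loop as far as $p$. Reserve a fraction $\mathcal L(p)/\mathcal L(p_0)$ of the cycles for feedback from there. The strict inequality carries over to $p_0$. ∎

### B. Translated traps

Here $\mathcal L=\sqrt J\,z$ and $s_p=V'(x-\lambda)/\sqrt J$. For bounded $a$,

$$
|V(x)-V(x-a)|\le C|a|\,(1+|x|^{\deg V-1}).
$$

Dominated convergence therefore gives regularity, and all likelihood ratios are square integrable. Substitution into Eq. (8) gives Eq. (9).

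If $\deg V\ge4$, then $\phi$ is a polynomial of odd degree at least three with positive leading coefficient. Choose $a<0$ with $\phi(a)<a$, and take $z=L+a$. This violates Eq. (9) for all large $L$.

For the even quartic, $J=\langle V''\rangle_0$ gives $\phi(a)=a+k_4a^3/J$. Equation (9) always holds for $a\ge0$. For $a<0$ it reads $2k_4z|a|\le J$. The maximum of $z|a|$ subject to $z+|a|\le L$ is $L^2/4$, which proves Eq. (10).

For the harmonic trap, the Gibbs inequality gives $D(\rho\|p_\lambda)\ge\frac k2(\lambda-\langle x\rangle_\rho)^2$. Every protocol satisfies $\sum_n\mathbb E(\lambda_{n+1}-\langle x\rangle_{\rho_n})=L$. Equation (2) and Jensen's inequality give $\Sigma_N\ge kL^2/(2N)$, and equal open-loop steps attain this value.

### C. Stiffness control

Under $p_k$, the energy $Y=k|x|^2/2$ has the Gamma distribution with shape $\alpha$ and unit scale. The score for $\ln k$ is $\alpha-Y$, with variance $\alpha$. Regularity again follows by dominated convergence. Put $z=|\ln(k_*/k)|$, so that $\mathcal L=\sqrt\alpha\,z$, and let $a$ be a change of $\ln k$ toward the target.

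**Threshold.** For expansion, Eq. (8) reads $a^2\ge2z(a+1-e^a)$, which always holds. For compression it reads

$$
a^2\ge2z\,(a-1+e^{-a}),\qquad z-\Lambda\le a\le z. \tag{S5}
$$

If $\Lambda>1$, this fails at $z=\Lambda$ for small $a>0$, where the likelihood ratio is bounded.

Suppose $\Lambda\le1$. For $a\ge0$, Eq. (S5) holds because $a-1+e^{-a}\le a^2/2$. For $a<0$ it follows from

$$
a-1+e^{-a}\le\tfrac12a^2e^{|a|},\qquad z\,e^{|a|}\le(1-|a|)\,e^{|a|}\le1.
$$

Theorem 2 now gives the threshold $k_*/k_0=e$.

**Lower bound for compression.** The variable $\zeta=\psi(\alpha)-\ln Y$ has mean zero and variance $\psi'(\alpha)$, where $\psi$ is the digamma function. Under the stiffness $ke^a$ its mean is $a$. Thus $-z\zeta/\psi'(\alpha)$ supports $v=z^2/[2\psi'(\alpha)]$ and has variance $2v$. Its third absolute moments are uniformly bounded on $K$. Lemma 3 gives

$$
\liminf_NN\Sigma_N\ge\frac{\Lambda^2}{2\psi'(\alpha)}. \tag{S6}
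$$

**An optimal spectrum of jumps.** For $a>0$ define

$$
b_a=\frac{p_{ke^a}}{p_k}-1=e^{\alpha a-(e^a-1)Y}-1,\qquad\mu(da)=\frac{e^{-\alpha a}}{1-e^{-a}}\,da.
$$

Expanding the denominator gives $\int a\,\mu(da)=\sum_{j\ge0}(\alpha+j)^{-2}=\psi'(\alpha)$. The substitution $t=e^a-1$ gives

$$
\int b_a\,\mu(da)=\int_0^\infty\big[e^{-tY}-(1+t)^{-\alpha}\big]\frac{dt}t=\psi(\alpha)-\ln Y=\zeta,
$$

by Frullani's integral and Dirichlet's formula for $\psi$.

The integral converges absolutely in $L^2(p_k)$. Indeed, $\|b_a\|^2=e^{2\alpha a}(2e^a-1)^{-\alpha}-1$ is $O(a^2)$ near zero and at most $e^{\alpha a}$ everywhere.

Now truncate, discretize and normalize $\mu$. For each $\eta>0$ this gives a finitely supported probability $w$ on some interval $(0,A]$ with

$$
\frac{\chi^2}{m_1^2}\le\frac{1+\eta}{\psi'(\alpha)},\qquad\chi=\Big\|\sum_aw(a)b_a\Big\|,\quad m_j=\sum_aw(a)a^j.
$$

These quantities do not depend on $k$ or $\Lambda$.

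**Upper bound for compression.** For $B>0$ put

$$
\vartheta=\sup_{0\le z\le\Lambda}\frac{\bar u(z)}{(z+B)^2}.
$$

For $z\le A$, the open-loop bound makes this ratio at most $\alpha A^2/(2B^2)$. If $\vartheta$ is larger than that, apply Eq. (S2) with the jumps $w$ along a maximizing sequence, which eventually lies in $z>A$. In the limit,

$$
\vartheta\,(2m_1-m_2/B)\le\chi\sqrt{2\vartheta}.
$$

In either case $\vartheta\le(1+2\eta)/[2\psi'(\alpha)]$ once $B$ is large, with $B$ independent of $\Lambda$. Hence

$$
\limsup_NN\Sigma_N\le\frac{(1+2\eta)(\Lambda+B)^2}{2\psi'(\alpha)}.
$$

Let $\Lambda\to\infty$ and then $\eta\to0$. Together with Eq. (S6), this proves Eq. (11). ∎

## S6. Noisy detectors: proof of Theorem 3

Each cycle costs at least $c(p_n,p_{n+1})$. Hence $S_N=\Sigma_N-\Sigma_\infty$ is non-negative, and it is nonincreasing in $N$.

**Upper bound.** Since $\rho_{pq}\in C_p$, there is a function $f_q\ge0$ with

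$$
\rho_{pq}(x)=p(x)\sum_y\Gamma_p(y\mid x)f_q(y).
$$

For $w$ supported on tight edges, announce $q$ with probability $\epsilon w(q)f_q(y)$. This click has probability $\epsilon w(q)$ and posterior $\rho_{pq}$. Its cost is $c(p,q)=\Sigma_\infty(p)-\Sigma_\infty(q)$. Treating silence as in Section S2 gives Eq. (S1) for $S_N$, with $\chi$ equal to the norm in Eq. (14).

Apply Lemma 1 backward along a shortest path to see that $\limsup NS_N$ is finite everywhere. A second application shows that it satisfies Eq. (14).

**Lower bound.** Let $v\ge0$ satisfy Eq. (14) and vanish at $p_*$. Lemma 2 gives mean-zero observables with $\sigma_p(\varphi_p)^2\le2v(p)$ and

$$
\langle\varphi_p\rangle_{\rho_{pq}}\le v(q)-v(p)\qquad\text{on tight edges}.
$$

They are uniformly bounded because everything is finite.

The Pythagorean inequality for the minimizer of relative entropy over a convex set [22] states that

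$$
D(\rho\|q)\ge D(\rho\|\rho_{pq})+c(p,q)\qquad\text{for all }\rho\in C_p.
$$

On tight edges, the derivation of Eq. (S3) therefore applies with $D(\rho\|q)$ replaced by $D(\rho\|q)+\Sigma_\infty(q)-\Sigma_\infty(p)$.

On the other edges this expression is bounded below by a positive constant, while the right side of Eq. (S3) is $O(1/t)$. The modified inequality thus holds on all edges for large $t$. Averaging and summing as in Lemma 3 gives $\liminf NS_N\ge v$. Taking $v=\limsup NS_N$ shows that the limit exists, and the same bound shows that it is the largest such function. ∎

**When a detector lowers an edge weight.** The derivative of $D(\cdot\|q)$ at $p$ toward $p(\cdot\mid y)$ is

$$
\mathbb E[H_q-H_p\mid y]-\langle H_q-H_p\rangle_p.
$$

These derivatives average to zero over $y$. By convexity, $p$ is the minimizer over $C_p$ exactly when they all vanish. In the two-state example, Bayes' rule shows that $C_p$ consists of the distributions whose log-odds differ from those of $p$ by at most $\ln[(1-\varepsilon)/\varepsilon]$.

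## S7. Continuous time: proof of Theorem 4

Let $\mathcal E_p(f,g)=-\langle f\,\mathsf G_pg\rangle_p$ be the Dirichlet form. The seminorm dual to Eq. (15) is given by $\sigma_p(\varphi)^2=\tfrac12\mathcal E_p(\varphi,\varphi)$. Continuity, irreducibility and compactness give (N1) and (N2). Lemmas 2 and 4 therefore apply with these norms.

Let $\rho_t$ be the law of the state given all records. Consider the free energy $D(\rho_t\|p)+F_p$, where $p$ labels the current Hamiltonian. A quench raises it by the conditional mean work. A measurement raises it on average by the conditional mutual information. Relaxation lowers it at the rate

$$
\dot\Sigma=\mathcal E_p(h,\ln h)\ge\frac{\mathcal E_p(h,h)}{\max h},\qquad h=\rho_t/p. \tag{S7}
$$

The inequality follows term by term from $(a-b)(\ln a-\ln b)\ge(a-b)^2/\max(a,b)$. Equation (1) thus becomes

$$
\Sigma=\mathbb E\Big[\int_0^\tau\dot\Sigma\,dt+D(\rho_\tau\|p_*)\Big]. \tag{S8}
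$$

### A. Upper bound

Fix $p$, $w$, $\nu$ and a time step $\delta>0$. Put

$$
b=\bar w/p-1,\qquad P=e^{\delta\mathsf G_p},\qquad\epsilon_0=\nu\delta/\tau.
$$

During a block of length $m=\sqrt\tau$, measure at intervals $\delta$, except in a final pause of length $(\ln\tau)^2$. At belief $\rho$, announce $q$ with probability $\epsilon_0w(q)q(x)/\rho(x)$. After a click the belief is exactly $q$, so we quench to $q$ and wait out the block at no cost. The total click probability is $(\nu+o(1))\,m/\tau$.

On the silent branch, let $f=\rho/p-1$. A measurement maps $f$ to $(f-\epsilon_0b)/(1-\epsilon_0)$, and relaxation maps $f$ to $Pf$. Since $P$ strictly contracts mean-zero functions, the deviation just after measurement $n$ is

$$
f_n=-\epsilon_0\sum_{j=0}^nP^jb+O(\epsilon_0^2),
$$

uniformly in $n$. In particular, the click probabilities are admissible for large $\tau$.

The following interval dissipates $\tfrac12\langle f_n(1-P^2)f_n\rangle_p+O(\epsilon_0^3)$. Summing over the block gives at most

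$$
\frac{\nu^2m}{2\tau^2}\big(\chi_\delta^2+o(1)\big),\qquad\chi_\delta^2=\delta\,\Big\langle b\,\frac{1+P}{1-P}\,b\Big\rangle_p.
$$

The pause costs $O(\tau^{-2})$ and leaves $\rho\ge(1-\tau^{-3})p$ for large $\tau$. Make one last measurement that succeeds with probability $(1-\tau^{-3})\,p(x)/\rho(x)$. Success restores the belief $p$ exactly. On failure, quench to the target, which contributes $O(\tau^{-3})$ to the mean cost.

This proves Eq. (S1) with $\chi=\chi_\delta$. Apply Lemma 1, first with $w=\delta_{p_*}$ and then with general $w$. As $\delta\to0$,

$$
\chi_\delta^2\to2\langle b\,(-\mathsf G_p)^{-1}b\rangle_p=\|b\|_p^2.
$$

Hence $\limsup\tau\Sigma_\tau$ is a subsolution.

### B. Lower bound

Take $\tilde v$ from Lemma 4. It is convex and Lipschitz on the whole probability simplex. At any $\rho$, let $\varphi=\Phi'(\langle\beta_i\rangle_\rho)\,\beta_i$ for a maximizing index $i$.

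Fix $\kappa>0$. Whenever $\rho$ is sufficiently close to $p\in K$, uniformly in $p$,

$$
\tfrac14\mathcal E_p(\varphi,\varphi)\le\tilde v(\rho)+\kappa,\qquad\max h\le1+\kappa. \tag{S9}
$$

The second bound is immediate. If the first failed, a convergent subsequence with a fixed maximizing index would contradict Lemma 4.

Fix $\eta>0$ and put $\theta(t)=(1+\eta)\tau-t$. During relaxation, convexity gives $d\tilde v/dt\ge-\mathcal E_p(\varphi,h)$ almost everywhere. In the neighborhood where Eq. (S9) holds, Eq. (S7) and Cauchy–Schwarz give

$$
\dot\Sigma+\frac d{dt}\frac{\tilde v}\theta\ge\frac{\tilde v}{\theta^2}-\frac{(1+\kappa)\,\mathcal E_p(\varphi,\varphi)}{4\theta^2}\ge-\frac{C\kappa}{\theta^2},
$$

with $C$ independent of $\kappa\le1$.

Outside that neighborhood, Eq. (S7) and the uniform spectral gap bound $\dot\Sigma$ below by a positive constant. The derivative of $\tilde v$ is bounded, so the left side is non-negative there for large $\tau$.

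Quenches leave $\tilde v(\rho)$ unchanged. Measurements cannot lower its mean, by convexity. Integration therefore gives

$$
\mathbb E\int_0^\tau\dot\Sigma\,dt+\frac{\mathbb E\,\tilde v(\rho_\tau)}{\eta\tau}\ge\frac{\tilde v(p_0)}{(1+\eta)\tau}-\frac{C\kappa}{\eta\tau}.
$$

Since $\tilde v(p_*)=0$, Pinsker's inequality gives $\tilde v(\rho)\le C\sqrt{D(\rho\|p_*)}$. Consequently

$$
\frac{\tilde v(\rho)}{\eta\tau}\le D(\rho\|p_*)+\frac C{(\eta\tau)^2}.
$$

Insert these bounds into Eq. (S8). Let $\tau\to\infty$, then $\kappa\to0$, then $\eta\to0$. The result is $\liminf\tau\Sigma_\tau\ge\tilde v$.

By Lemma 4 the same bound holds for every subsolution, including $\limsup\tau\Sigma_\tau$. The limit therefore exists and is the largest subsolution. ∎
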